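# Optimal rates and exact overshoots for gradient flows satisfying generalized Łojasiewicz inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliveira, de Oliveira, Sznaier and Sontag showed that a generalized Łojasiewicz inequality, together with a unique nondegenerate minimizer, makes a gradient flow contract in a Riemannian metric at any rate below the smallest Hessian eigenvalue $\nu$ at the minimizer. They also gave two sufficient conditions for incremental exponential stability. We prove sharp forms of these results. First, we give a necessary and sufficient condition for a $C^1$ metric to contract at the rate $\nu$ itself. It holds whenever the Hessian is differentiable at the minimizer. Second, given lower bounds on the gradient and the Hessian in terms of the cost, we determine the exact worst-case sensitivity to initial conditions and the exact overshoot, in every dimension $n\ge2$. Third, we show that one integral decides whether all costs obeying these bounds have flows that are incrementally exponentially stable at all rates below $\nu$. In particular, the strong Polyak–Łojasiewicz condition of Oliveira et al. is necessary as well as sufficient, even within the class of convex costs.

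**Keywords:** gradient flows, Łojasiewicz inequality, contraction metrics, incremental stability

## I. Introduction

The Polyak–Łojasiewicz inequality (PŁI) and its generalizations control the decrease of a nonconvex cost along its gradient flow [2]. Contraction theory [3] addresses a different question: how quickly does the flow forget its initial condition?

Oliveira, de Oliveira, Sznaier and Sontag [1] connected the two. They consider a proper cost with a unique minimizer $x^*$, with $\nu=\lambda_{\min}(\nabla^2f(x^*))>0$, and with $\|\nabla f\|\ge\alpha(f-f^*)$ for some $\alpha\in\mathcal K_\infty$. Their Theorem 1 builds, for each $\epsilon\in(0,\nu)$, a $C^1$ contraction metric that is bounded below and has rate $\nu-\epsilon$. Their Theorems 2 and 3 give incremental exponential stability in two cases. Either $f$ is strongly convex outside a bounded set, or $\nabla^2f$ is bounded below and $\int_1^\infty\alpha^{-2}<\infty$. This leaves open whether $\epsilon$ can be removed, how large the overshoot can be, and whether the integral condition is only a limitation of the metrics used.

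Other work does not appear to settle these questions. The converse theorems of Giesl [4] also lose an $\epsilon$. For $f\in C^3$, global $C^1$ linearization [5], [6] yields a metric with the exact rate by pullback, as in the Koopman approach [7], [8]. That metric depends on the flow, comes with no uniform bounds, and is a priori only continuous, since resonances can obstruct smoother linearizations (see [9]). Furtat [10] recently characterized attainment of the limiting rate in the scalar problem of volume contraction. Boumal, Criscitiello and Rebjock [11] and Sontag [12] give global normal forms for PŁI functions, but these straighten the cost and not its Euclidean gradient flow. Exact worst-case analyses under the PŁI, such as [13], concern the value of the cost.

We prove the following.

1. **The exact rate.** Theorem 1 characterizes the costs for which Theorem 1 of [1] holds with $\epsilon=0$. They include all $C^3$ costs, with no nonresonance condition. The conformal metrics of [1] cannot do this in general. Theorem 4 extends the result to nongradient systems.
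2. **The exact overshoot.** Theorem 2 computes the worst-case derivative of the flow, at every time and cost level, over all costs obeying given gradient and curvature bounds. It yields the least overshoot at every rate.
3. **A necessary and sufficient condition for incremental stability.** Theorem 3 gives an integral test that allows unbounded negative curvature. When the test fails, we construct a single smooth counterexample.

## II. Preliminaries

### A. Stability notions

Let $\varphi_t$ be the flow of $\dot x=X(x)$, where $X\in C^1(\mathbb R^n,\mathbb R^n)$ and $X(x^*)=0$. Norms are Euclidean, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. "Smooth" means $C^\infty$, and cutoff functions are smooth with values in $[0,1]$.

The equilibrium is *semi-globally exponentially stable* (SGES) with rate $\lambda>0$ if $\|\varphi_t(x)-x^*\|\le C(x)e^{-\lambda t}$ for a continuous function $C$. It is *globally exponentially stable* (GES) if one can take $C(x)=c\|x-x^*\|$. The system is *incrementally exponentially stable* (IES) with rate $\lambda>0$ and overshoot $c$ if
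$$\|\varphi_t(x)-\varphi_t(y)\|\le ce^{-\lambda t}\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n,\ t\ge0 .$$
Differentiation in one direction, and integration along segments in the other, show that this is equivalent to
$$\|D\varphi_t(x)\|\le ce^{-\lambda t}\qquad\text{for all }x\in\mathbb R^n,\ t\ge0. \tag{1}$$

### B. Gradient flows and generalized Łojasiewicz inequalities

Except in Theorem 4, $X=-\nabla f$.

**Assumption 1.** The function $f\in C^2(\mathbb R^n)$ has compact sublevel sets and exactly one critical point $x^*$, and $\nu:=\lambda_{\min}(\nabla^2f(x^*))>0$.

This is implied by the standing assumptions of [1]. Put $f^*=f(x^*)$. Every trajectory converges to $x^*$. Near $x^*$, the quantities $f-f^*$, $\|\nabla f\|^2$ and $\|x-x^*\|^2$ are comparable.

**Definition 1.** A *profile* is a pair of continuous functions $\alpha,\kappa:[0,\infty)\to\mathbb R$ with $\alpha(0)=0$ and $\alpha>0$ elsewhere. The class $\mathcal F_n(\alpha,\kappa)$ consists of the functions that satisfy Assumption 1 and
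$$\|\nabla f\|\ge\alpha(f-f^*),\qquad \nabla^2f\succeq\kappa(f-f^*)I\qquad\text{on }\mathbb R^n. \tag{2}$$

**Lemma 1.** *Under Assumption 1, if $u$ is continuous on $\mathbb R^n\setminus\{x^*\}$, then its maximum and minimum over $\{f-f^*=s\}$ are continuous in $s>0$. If $u$ is continuous on $\mathbb R^n$, they are also continuous at $s=0$.*

*Proof.* The flow of $\nabla f/\|\nabla f\|^2$ maps the compact set $\{f-f^*=1\}$ onto $\{f-f^*=s\}$, and is jointly continuous in the point and in $s>0$. As $s\to0$, the level sets shrink to $x^*$. ∎

Hence every $f$ satisfying Assumption 1 has a largest profile $(\alpha_f,\kappa_f)$, given by the minima of $\|\nabla f\|$ and $\lambda_{\min}(\nabla^2f)$ over level sets. Note that $\kappa_f(0)=\nu$.

The curvature hypotheses of [1] are special cases. *State-bounded concavity* means $\kappa_f(s)\ge m>0$ for large $s$. *Magnitude-bounded concavity* means that $\kappa_f$ is bounded below. The *global PŁI* is the case $\alpha(s)^2=2\mu s$, and the *strong PŁI* of [1] requires $\alpha\in\mathcal K_\infty$ and $\int_1^\infty\alpha^{-2}<\infty$.

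**Definition 2.** A profile is *admissible* if $\alpha$ is nondecreasing, $\kappa$ is bounded above, and
$$\alpha(s)^2=O(s)\ \text{ as }s\to0,\qquad\int_1^\infty\frac{ds}{\alpha(s)}=\infty. \tag{3}$$

Conditions (3) only exclude empty classes. The first follows from $f\in C^2$. If the second failed, every trajectory would reach the compact set $\{f-f^*\le1\}$ within length $\int_1^\infty ds/\alpha$, which is impossible in $\mathbb R^n$.

### C. Contractivity under Riemannian metrics

A *metric* is a $C^1$ map $M$ into the positive definite elements of $\mathbb S^n$, the space of symmetric matrices. With $\dot M=DM[X]$, set
$$\mathcal L_M(x)=\max_{v^\top Mv=1}\tfrac12v^\top\big(M\,DX+DX^\top M+\dot M\big)v .$$
The metric *has rate $\lambda$* if $\mathcal L_M\le-\lambda$. If also $M\succeq cI$ with $c>0$, the variational equation gives
$$\|D\varphi_t(x)\|\le(\|M(x)\|/c)^{1/2}e^{-\lambda t}. \tag{4}$$
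This implies SGES, and it implies IES when $M$ is bounded above. We use the identity [4, Lemma 2.7], immediate from the definition, that for $V\in C^1$,
$$\mathcal L_{e^{2V}N}=\mathcal L_N+\dot V. \tag{5}$$
Since $D\varphi_t(x^*)=e^{-t\nabla^2f(x^*)}$, neither a metric nor an IES estimate can have rate greater than $\nu$.

## III. Łojasiewicz Functions and Optimal Contraction Metrics

The condition that governs the behavior at infinity is
$$\int_1^\infty\frac{1+\kappa(s)_-}{\alpha(s)^2}\,ds<\infty. \tag{6}$$

### A. Contraction and semi-global stability at the exact rate

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(i) There is a metric on $\mathbb R^n$, uniformly bounded below, with $\mathcal L_M\le-\nu$ everywhere.*

*(ii) There is a metric with rate $\nu$ on some neighborhood of $x^*$.*

*(iii) There are $P\succ0$ and a linear map $T:\mathbb R^n\to\mathbb S^n$ such that, as $x\to x^*$,*
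$$P\big(\nabla^2f(x)-\nu I\big)+\big(\nabla^2f(x)-\nu I\big)P\succeq T(x-x^*)-o(\|x-x^*\|)I. \tag{7}$$

*Condition (iii) holds whenever $\nabla^2f$ is differentiable at $x^*$. If (iii) holds and some profile of $f$ satisfies (6), the metric in (i) can also be taken bounded above.*

The proof is in Appendix A. The metric has the form $e^{2V}N$, where $V$ is a function of the cost and $N$ equals $I$ outside a small ball. Near $x^*$ the matrix $N$ is affine, and its linear part cancels $T$. This requires solving a homological equation, as in normal form theory [14]. Here the divisors are $\nu_i+\nu_j+\nu_k-2\nu\ge\nu$, where the $\nu_i$ are the Hessian eigenvalues, so no resonance occurs. The remaining error is absorbed by $V$, following the conformal rescaling of [4] and [1]. No solution of the flow enters the formula.

Combining Theorem 1 with (4) gives the following.

**Corollary 1.** *If Assumption 1 holds and $\nabla^2f$ is differentiable at $x^*$, then $x^*$ is SGES with rate $\nu$. If some profile of $f$ also satisfies (6), the flow is IES with rate $\nu$.*

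### B. The exact overshoot

The two bounds in (2) interact, because the curvature bound limits how fast the gradient can change along a trajectory. Define
$$A(s)=\max_{0\le r\le s}\Big\{\alpha(r)^2+2\int_r^s\kappa\Big\},\qquad \Psi_\lambda(s)=\int_0^s\frac{(\lambda-\kappa(r))_+}{A(r)}\,dr. \tag{8}$$

**Proposition 1.** *Let $f\in\mathcal F_n(\alpha,\kappa)$ and $\lambda>0$. Then $\|\nabla f\|^2\ge A(f-f^*)$. If $\Psi_\lambda(1)<\infty$, then*
$$\|D\varphi_t(x)\|\le\exp\big(\Psi_\lambda(f(x)-f^*)-\lambda t\big). \tag{9}$$
*If $\lambda<\kappa(0)$, then $M_\lambda=e^{2\Psi_\lambda(f-f^*)}I$ is a metric with rate $\lambda$.*

The metric $M_\lambda$ is that of [1], with $\alpha^2$ replaced by $A$ and the slack removed. The next theorem shows when this refinement is optimal, and gives the optimum for all admissible profiles.

For $h>0$, let $\mathcal Q_h$ be the set of continuous functions $q$ on $[0,h]$ such that
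$$q\ge\alpha^2,\qquad q(s)-2\int_0^s\kappa\ \text{ is nondecreasing},\qquad q(s)=O(s)\text{ as }s\to0 .$$
Let $s_q:[0,\infty)\to(0,h]$ solve $\dot s=-q(s)$, $s(0)=h$. Equivalently, $\int_{s_q(t)}^h ds/q=t$.

**Theorem 2.** *Let $n\ge2$ and let $(\alpha,\kappa)$ be admissible. For all $h>0$ and $t\ge0$,*
$$\sup_{\substack{f\in\mathcal F_n(\alpha,\kappa)\\ f(x)-f^*=h}}\|D\varphi_t(x)\|=\sup_{q\in\mathcal Q_h}\exp\Big(-\int_0^t\kappa(s_q(\tau))\,d\tau\Big). \tag{10}$$
*The left side is unchanged if $f$ is required to be smooth. If $\kappa$ is nonincreasing, the right side is attained at $q=A$.*

*For $\lambda>0$, let $c_\lambda\in[1,\infty]$ be the least overshoot at rate $\lambda$ that is valid for the whole class. Then*
$$\log c_\lambda=\sup_{0<a\le h,\ q\in\mathcal Q_h}\int_a^h\frac{\lambda-\kappa(s)}{q(s)}\,ds. \tag{11}$$
*If the set $\{\kappa<\lambda\}$ is an interval, then*
$$c_\lambda=\exp\int_0^\infty\frac{(\lambda-\kappa(s))_+}{A(s)}\,ds. \tag{12}$$

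Formula (12) covers nonincreasing curvature bounds, and also a single band of low curvature, which is the annulus picture of [1]. When it applies and $\lambda<\kappa(0)$, the metric $M_\lambda$ certifies exactly the overshoot $c_\lambda$. No other certificate, conformal or not, gives a smaller overshoot for the class.

The main work, in Appendix D, is the lower bound. We realize a prescribed $q$ along a straight trajectory. We then enclose that trajectory in a thin convex wall, steep enough to enforce (2) on the rest of $\mathbb R^n$. Finally we add a narrow ridge that lowers the transverse curvature almost to $\kappa$. The last step uses a familiar idea, found for instance in Nash's corrugations [15]: a fine perturbation can change the top derivative while barely changing the lower ones.

### C. Global incremental exponential stability

An infinite value of $c_\lambda$ does not prevent each member of the class from being IES with its own overshoot. The next theorem treats individual costs.

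**Theorem 3.** *Let $n\ge2$ and let $(\alpha,\kappa)$ be admissible. The following are equivalent, where $\nu$ depends on $f$.*

*(a) Condition (6) holds.*

*(b) For every $f\in\mathcal F_n(\alpha,\kappa)$ and $\lambda\in(0,\nu)$, there is a metric with rate $\lambda$ that is uniformly bounded above and below.*

*(c) For every $f\in\mathcal F_n(\alpha,\kappa)$ and $\lambda\in(0,\nu)$, the flow is IES with rate $\lambda$.*

*If (6) fails, there is one smooth $f\in\mathcal F_n(\alpha,\kappa)$ whose flow is not IES with any positive rate $\lambda>\limsup_{s\to\infty}\kappa(s)$. The implications (a)⇒(b)⇒(c) hold for every profile and every $n\ge1$.*

The counterexample, built in Appendix E, is a strongly convex radial function modified by a ridge along an entire ray.

**Corollary 2.** *Let $n\ge2$, let $(\alpha,\kappa)$ be admissible, and suppose $\kappa(s)\to\kappa_\infty\in[-\infty,\infty)$ as $s\to\infty$. All costs in $\mathcal F_n(\alpha,\kappa)$ have IES flows if and only if $\kappa_\infty>0$ or (6) holds.*

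*Proof.* If $\kappa_\infty>0$, apply Proposition 1 to $(\alpha_f,\kappa_f)$ with $0<\lambda<\min(\nu,\kappa_\infty)$. The integrand in (8) then has compact support in $(0,\infty)$. The other assertions follow from Theorem 3. ∎

Take $\kappa\equiv0$. For every $\alpha\in\mathcal K_\infty$ that satisfies (3) and has $\int_1^\infty\alpha^{-2}=\infty$, we obtain a smooth *convex* cost that satisfies Assumption 1 and $\|\nabla f\|\ge\alpha(f-f^*)$, and whose flow is not IES. Thus the strong PŁI in [1, Theorem 3] cannot be weakened. The GES conclusion of that theorem needs less.

**Proposition 2.** *Suppose Assumption 1 holds and $\nabla^2f\succeq-mI$ for some $m>0$. Then $x^*$ is GES if and only if $f$ satisfies a global PŁI.*

We include this for comparison. Its proof uses the standard smoothing estimate for semiconvex gradient flows [16]. A related local statement is [17, Theorem 5.1].

### D. Discussion

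For costs that satisfy Assumption 1 and have Hessian bounded below, the three stability notions now separate exactly. SGES always holds. GES holds precisely under the global PŁI. In dimension $n\ge2$, a bound $\alpha\in\mathcal K_\infty$ satisfying (3) guarantees IES precisely when it is a strong PŁI.

Theorem 1 characterizes individual costs, while Theorems 2 and 3 characterize what the bounds (2) guarantee. A particular cost may be IES although its profile violates (6). Also, suppose (6) fails and $\lambda$ lies between $\liminf\kappa$ and $\limsup\kappa$ at infinity. Then (11) still decides whether a common overshoot exists, but we do not decide in general whether each member of the class has a finite overshoot of its own.

## IV. Examples

**Example 1 (unbounded concavity).** Let
$$f(x,y)=\tfrac12(x^2+y^2)-\tfrac12x^2y^2+\tfrac16(x^6+y^6).$$
Critical points satisfy $x(1-y^2+x^4)=y(1-x^2+y^4)=0$. The two brackets have positive sum, so $xy=0$, and then $x=y=0$. Thus Assumption 1 holds with $\nu=1$. Since $f_{yy}(x,0)=1-x^2$, neither IES theorem of [1] applies.

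For large $z=(x,y)$ we have $f\asymp\|z\|^6$, $\|\nabla f\|\asymp\|z\|^5$ and $\nabla^2f\succeq-C\|z\|^2I$. So the integrand in (6) for $(\alpha_f,\kappa_f)$ is $O(s^{-4/3})$. By Corollary 1, the flow is IES with the optimal rate $1$.

**Example 2 (global PŁI without IES).** Let
$$f(x,y)=\tfrac12(x^2+y^2)-2\beta(x)(1-\cos y),\qquad\beta(x)=\frac{x^2}{16+x^2}.$$
This function is analytic and proper, its Hessian is bounded, and $\nabla^2f(0)=I$. Both $\beta$ and $|\beta'|$ are at most $|x|/8$. Hence $|x|\le2|f_x|$ and $|y|\le|f_y|+|f_x|/2$. The origin is therefore the only critical point, and $f\le\frac12(x^2+y^2)\le3\|\nabla f\|^2$. By Proposition 2, the origin is GES.

Along the trajectory $(x_0e^{-t},0)$, the Hessian is diagonal and $f_{yy}=1-2\beta$. Letting $x_0\to\infty$ gives $\sup_z\|D\varphi_t(z)\|\ge e^t$ for every $t$. The flow is not IES.

**Example 3 (the exact rate).** The polynomial $f=\frac12(x^2+y^2)+\frac16x^3+x^4$ is strongly convex with $\nu=1$, so it has a metric with rate $1$. No metric $e^{2V}I$ with $V\in C^1$ has this rate. Indeed, on $y=0$, identity (5) would require
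$$\min(0,x)+V_x(0)\,x\ge-o(|x|),$$
which forces both $V_x(0)\ge0$ and $V_x(0)\le-1$.

Differentiability of the Hessian at $x^*$ cannot be replaced by Lipschitz continuity. For the scalar cost with $f'(0)=0$ and $f''(x)=\max(1-|x|,\frac12)$, condition (7) reads $-2P|x|\ge Tx-o(|x|)$, which is impossible.

## V. Conclusion

We determined when a gradient flow has a $C^1$ contraction metric at the rate of its linearization. We also computed the exact worst-case sensitivity and overshoot under gradient and curvature bounds, and proved a necessary and sufficient condition for those bounds to force incremental exponential stability. When the curvature bound has a limit at infinity, only two mechanisms give such a guarantee: strong convexity at infinity, and the integral condition (6).

## Appendix

Throughout, we normalize $x^*=0$ and $f^*=0$.

### A. Proof of Theorem 1

Put $H=\nabla^2f(0)$, $G(x)=\nabla^2f(x)-\nu I$ and $G_0=G(0)$. For a metric $M$, let
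$$R_M=MG+GM+DM[\nabla f].$$
By the definition of $\mathcal L_M$,
$$\mathcal L_M+\nu=\max_{v^\top Mv=1}\big(-\tfrac12v^\top R_Mv\big). \tag{13}$$
Write $P=M(0)$ and $B=DM(0)$, a linear map $\mathbb R^n\to\mathbb S^n$. We have $M(x)=P+B(x)+o(\|x\|)$, $G(x)=G_0+o(1)$ and $DM(x)[\nabla f(x)]=B(Hx)+o(\|x\|)$. Therefore
$$R_M(x)=PG(x)+G(x)P+(\mathcal SB)(x)+o(\|x\|), \tag{14}$$
where
$$(\mathcal SB)(x)=B(x)G_0+G_0B(x)+B(Hx).$$
In an orthonormal eigenbasis of $H$, with eigenvalues $\nu_i\ge\nu$, write $B(x)_{ij}=\sum_kB_{ijk}x_k$. Then $\mathcal S$ multiplies $B_{ijk}$ by $\nu_i+\nu_j+\nu_k-2\nu\ge\nu$. So $\mathcal S$ is invertible on the space of linear maps $\mathbb R^n\to\mathbb S^n$.

Clearly (i) implies (ii). If (ii) holds, then $R_M\succeq0$ near $0$, and (14) gives (iii) with $T=-\mathcal SB$.

Assume (iii), and set $B=-\mathcal S^{-1}T$. Take a cutoff $\zeta$ that equals $1$ near $0$ and is supported in a ball on which $P+B(x)\succ0$. Then
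$$N(x)=\zeta(x)\big(P+B(x)\big)+\big(1-\zeta(x)\big)I$$
is a metric, uniformly bounded above and below. By (7) and (14), $R_N\succeq-o(\|x\|)I$. By (13), the continuous function $e_N=(\mathcal L_N+\nu)_+$ is $o(\|x\|)$. Define
$$E(s)=\max_{f(x)=s}\frac{e_N(x)}{\|\nabla f(x)\|^2},\qquad V(x)=\int_0^{f(x)}E(s)\,ds .$$
By Lemma 1, $E$ is continuous on $(0,\infty)$. Also $E(s)=o(s^{-1/2})$ as $s\to0$. So $V$ is continuous on $\mathbb R^n$ and $C^1$ away from $0$, and $\nabla V=E(f)\nabla f\to0$ as $x\to0$. Hence $V\in C^1(\mathbb R^n)$.

Since $\dot V=-E(f)\|\nabla f\|^2\le-e_N$ away from $0$, and both sides vanish at $0$, identity (5) shows that $M=e^{2V}N$ has rate $\nu$. It is bounded below because $V\ge0$. This proves (i).

For large $s$ we have $N=I$ near $\{f=s\}$. Thus $E(s)\le(\nu-\kappa(s))_+/\alpha(s)^2$ for any profile of $f$, and (6) makes $V$ bounded.

Finally, if $\nabla^2f$ is differentiable at $0$, then (7) holds with $P=I$ and $T=2DG(0)$, because $G_0\succeq0$. ∎

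### B. Proof of Proposition 1

Every $q\in\mathcal Q_h$ satisfies $q(s)\ge q(r)+2\int_r^s\kappa\ge\alpha(r)^2+2\int_r^s\kappa$ for $r\le s$. Hence
$$q\ge A\quad\text{on }[0,h]. \tag{15}$$

Let $f(x)=h>0$ and $x(t)=\varphi_t(x)$. The value $f(x(t))$ decreases strictly from $h$ to $0$. We can therefore define $q$ by $q(f(x(t)))=\|\nabla f(x(t))\|^2$ and $q(0)=0$. Then $q\ge\alpha^2$, $q(s)=O(s)$, and on $(0,h]$,
$$q'=2\,\frac{\nabla f^\top\nabla^2f\,\nabla f}{\|\nabla f\|^2}\ge2\kappa .$$
So $q\in\mathcal Q_h$ and $f(x(t))=s_q(t)$. By (15), $\|\nabla f(x)\|^2\ge A(h)$.

Suppose $\Psi_\lambda(1)<\infty$. On the invariant set $\mathbb R^n\setminus\{0\}$, the map $M_\lambda\succeq I$ is $C^1$, and (5) gives
$$\mathcal L_{M_\lambda}\le-\kappa(f)-(\lambda-\kappa(f))_+\frac{\|\nabla f\|^2}{A(f)}\le-\lambda .$$
Now (4) proves (9) for $x\neq0$, and continuity gives it at $0$. If $\lambda<\kappa(0)$, then $M_\lambda=I$ near $0$, so $M_\lambda$ is a metric with rate $\lambda$ on all of $\mathbb R^n$. ∎

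### C. Two lemmas for the lower bounds

**Lemma 2.** *Let $\beta>0$ be nondecreasing on $[1,\infty)$. If $\int_1^\infty ds/(s+\beta(s))<\infty$, then $\beta(s)/s\to\infty$. In particular, an admissible profile satisfies*
$$\int_1^\infty\frac{ds}{s+\alpha(s)}=\infty. \tag{16}$$

*Proof.* We have $\frac{s/2}{s+\beta(s)}\le\int_{s/2}^s\frac{dr}{r+\beta(r)}\to0$. If (16) failed, then $s+\alpha(s)\le2\alpha(s)$ for large $s$, contradicting (3). ∎

In Appendices C–E, points are written $z=(x,y)\in\mathbb R\times\mathbb R^{n-1}$, and $e_1=(1,0)$.

**Lemma 3 (adding a ridge).** *Let $g\in\mathcal F_n(\alpha,\kappa)$ be smooth, with minimum $0$ at the origin. Suppose that for $x$ in an open interval $J\subset(0,\infty)$,*
$$g(x,0)=F(x),\qquad\nabla g(x,0)=F'(x)e_1,\qquad\nabla^2g(x,0)=\operatorname{diag}\big(F''(x),\ell(x)I\big),$$
*with $F'>\alpha(F)$, $F''>\kappa(F)$ and $\ell>\kappa(F)$. Let $J_0\subset J$ be closed in $\mathbb R$, and let $\varepsilon:J\to(0,\infty)$ be continuous. Then there is a smooth $f\in\mathcal F_n(\alpha,\kappa)$, equal to $g$ near the origin, such that for $x\in J_0$,*
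$$f(x,0)=F(x),\qquad\nabla f(x,0)=F'(x)e_1,\qquad\nabla^2f(x,0)=\operatorname{diag}\big(F''(x),k(x)I\big),$$
*with $k\le\kappa(F)+\varepsilon$.*

*Proof.* Let $d=\ell-\kappa(F)>0$. Choose a smooth function on $J$ lying strictly between the continuous functions $(d-\varepsilon)_+$ and $d$. Multiply it by a cutoff that is supported in $J$ and equals $1$ on $J_0$. The result $b$ satisfies $0\le b<d$ on $J$, and $b>d-\varepsilon$ on $J_0$. By a partition of unity, write $b=\sum_{j\in\mathbb Z}b_j$, where $b_j\ge0$ is smooth with compact support in $J\cap(j-1,j+1)$.

Fix a smooth compactly supported function $\chi$ on $\mathbb R^{n-1}$ with
$$\chi(0)=0,\qquad\nabla\chi(0)=0,\qquad\nabla^2\chi(0)=I,\qquad\nabla^2\chi\preceq I\ \text{ everywhere}.$$
For example, take $(1-e^{-\|y\|^2/2})\zeta(y/R)$, where $\zeta$ is a compactly supported cutoff equal to $1$ on the unit ball and $R$ is large. On $\|y\|\le R$ the Hessian is $e^{-\|y\|^2/2}(I-yy^\top)$. Elsewhere it tends uniformly to $0$ as $R\to\infty$.

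For numbers $\delta_j>0$ to be chosen, set
$$u_j(x,y)=\delta_j^2\,b_j(x)\,\chi(y/\delta_j),\qquad f=g-\sum_ju_j .$$
The sum is locally finite and vanishes near the origin. The required identities on the axis hold with $k=\ell-b$.

For fixed $j$, the function $u_j$, its gradient, and its $xx$ and $xy$ derivatives are $O(\delta_j)$. Moreover $\nabla^2_{yy}u_j\preceq b_jI$. On $\operatorname{supp}u_j$ we have $x\in\operatorname{supp}b_j$ and $y=O(\delta_j)$, and only $u_{j-1},u_j,u_{j+1}$ contribute to the sum. Hence, uniformly on $\operatorname{supp}u_j$ as $\max(\delta_{j-1},\delta_j,\delta_{j+1})\to0$,
$$f=F(x)+o(1),\qquad\nabla f=F'(x)e_1+o(1),\qquad\nabla^2f\succeq\operatorname{diag}\big(F'',(\ell-b)I\big)-o(1)I .$$
The inequalities $F>0$, $F'>\alpha(F)$, $F''>\kappa(F)$ and $\ell-b>\kappa(F)$ are strict on the compact set $\operatorname{supp}b_j$. So there is $\bar\delta_j>0$ such that $f>0$, $|f-g|\le1$ and (2) hold on $\operatorname{supp}u_j$ whenever $\delta_{j-1},\delta_j,\delta_{j+1}\le\bar\delta_j$.

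Take $\delta_j=\min(\bar\delta_{j-1},\bar\delta_j,\bar\delta_{j+1})$. Outside the closed set $\bigcup_j\operatorname{supp}u_j$ we have $f=g$. Thus $f$ is proper, is positive away from the origin, and satisfies (2). In particular, the origin is its only critical point. ∎

### D. Proof of Theorem 2

*Upper bound in (10).* By Appendix B, $f(x(\tau))=s_q(\tau)$ for some $q\in\mathcal Q_h$. A solution of the variational equation $\dot v=-\nabla^2f(x(\tau))v$ satisfies $\frac{d}{d\tau}\|v\|^2\le-2\kappa(s_q(\tau))\|v\|^2$. Integrating gives the bound.

*Lower bound in (10).* Fix $q\in\mathcal Q_h$, $t\ge0$, $a\in(0,s_q(t))$ and $\varepsilon>0$. By admissibility, there is $L>\max(0,\sup\kappa)$ with $2Ls>\alpha(s)^2$ on $(0,h]$.

**Step 1: smoothing $q$.** Write $q(s)=2\int_0^s\kappa+u(s)$, with $u$ continuous and nondecreasing. Choose smooth functions $\tilde\kappa$ and $\tilde u$ on $\mathbb R$, with $\tilde u$ nondecreasing, such that on $[0,h]$,
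$$\kappa<\tilde\kappa<\kappa+\frac{\varepsilon}{8h},\qquad|\tilde u-u|<\frac\varepsilon4 .$$
Then $p_0(s)=2\int_0^s\tilde\kappa+\tilde u(s)+\varepsilon/2$ satisfies $q<p_0<q+\varepsilon$ and $p_0'>2\kappa$ on $[0,h]$.

Since $p_0(0)>0$, there is $s_0\in(0,a)$ with $2Ls\le p_0(s)$ on $[0,s_0]$. Let $\eta$ be a nonincreasing cutoff equal to $1$ near $0$ and to $0$ on $[s_0,\infty)$. Put $p=2Ls\,\eta+(1-\eta)p_0$. Then
$$p'=2L\eta+(1-\eta)p_0'-\eta'\,(p_0-2Ls),$$
and the last term, including its sign, is nonnegative. Consequently $p=2Ls$ near $0$, $|p-q|\le\varepsilon$ on $[a,h]$, and
$$p>\alpha^2,\qquad p'>2\kappa\qquad\text{on }(0,h].$$
By continuity, these two inequalities persist on $(0,h']$ for some $h'>h$.

**Step 2: a model near a segment.** Let $F$ be the inverse of $s\mapsto\int_0^sp^{-1/2}$, $0\le s<h'$, extended as an even function. It equals $Lx^2/2$ near $0$, so it is smooth. For $x>0$,
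$$F'=\sqrt{p(F)},\qquad F''=\tfrac12p'(F).$$
Choose $r_0>0$ with $h<F(r_0)<h'$, and let $g_0(x,y)=F(x)+L\|y\|^2/2$.

The strict inequalities $\|\nabla g_0\|>\alpha(g_0)$ and $\nabla^2g_0\succ\kappa(g_0)I$ hold at the nonzero points of the segment $[-r_0,r_0]\times\{0\}$. They also hold on a punctured neighborhood of $0$, where $g_0=L\|z\|^2/2$. Hence they hold on $\Omega\setminus\{0\}$ for an open neighborhood $\Omega$ of the segment.

Choose $w>0$ so small that the closed unit ball of the norm
$$\rho(x,y)=\big(x^2/r_0^2+\|y\|^2/w^2\big)^{1/2}$$
lies in $\Omega$. Since $xF'(x)\ge0$, we have $\langle\nabla g_0,\nabla\rho\rangle\ge0$ away from $0$. By compactness, there is $\theta>0$ such that $\{\rho\le1+3\theta\}\subset\Omega$ and
$$\|\nabla g_0\|\ge\alpha(g_0+\xi),\quad\nabla^2g_0\succeq\kappa(g_0+\xi)I\qquad\text{for }1\le\rho\le1+2\theta,\ \ 0\le\xi\le\theta. \tag{17}$$

**Step 3: the wall.** Multiply $g_0$ by a cutoff that has compact support in $\Omega$ and equals $1$ near $\{\rho\le1+2\theta\}$. This gives a smooth function $g_1\ge0$ on $\mathbb R^n$. Let $C\ge1$ bound $g_1$, $\|\nabla g_1\|$ and $\|\nabla^2g_1\|$. Put $\sigma=\min(1/r_0,1/w)$, and choose $\Lambda\ge1$ with
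$$\sigma\Lambda\ge C,\qquad\sigma^2\Lambda\ge C+L .$$
By mollification, choose a smooth nondecreasing $\bar\alpha$ with $\alpha(s+C)\le\bar\alpha(s)\le\alpha(s+C+1)$ for $s\ge0$. Let $\Gamma$ solve
$$\Gamma'=\Lambda\big(1+\Gamma+\bar\alpha(\Gamma)\big),\qquad\Gamma(1)=0 .$$
By (16), $\Gamma$ is defined on all of $[1,\infty)$. We have $\Gamma'\ge\Lambda$ and $\Gamma''\ge\Lambda\Gamma'\ge\Lambda$, so $\Gamma'(r)\ge\Lambda r$.

The Hessian of $z\mapsto\Gamma(\|z\|)$ has eigenvalues $\Gamma''(r)$ and $\Gamma'(r)/r$ at $r=\|z\|$, and both are at least $\Lambda$. The norm $\rho$ is the Euclidean norm composed with a linear map whose least singular value is $\sigma$. Therefore, on $\{\rho\ge1\}$,
$$\|\nabla(\Gamma\circ\rho)\|\ge\sigma\Gamma'(\rho),\qquad\nabla^2(\Gamma\circ\rho)\succeq\sigma^2\Lambda I. \tag{18}$$

Let $\psi$ be smooth, convex and nondecreasing, with $\psi(r)=0$ for $r\le0$ and $\psi(r)=r-\theta$ for $r\ge2\theta$. One obtains it by mollifying $(r-\theta)_+$ with an even kernel supported in $[-\theta,\theta]$. Set $W=\psi(\Gamma(\rho))$ on $\{\rho\ge1\}$ and $W=0$ elsewhere. Then $W$ is smooth, convex and proper. We check (2) for $g=g_1+W$ in three regions.

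- On $\{\rho\le1\}$ we have $g=g_0$, and (2) holds by Step 2.
- Where $\rho\ge1$ and $\Gamma(\rho)\le2\theta$, we have $\rho\le1+2\theta$, $g=g_0+W$ and $0\le W\le\theta$. The vector $\nabla W$ is a nonnegative multiple of $\nabla\rho$, so $\|\nabla g\|\ge\|\nabla g_0\|$. Convexity of $W$ gives $\nabla^2g\succeq\nabla^2g_0$. Now (17) gives (2).
- Where $\Gamma(\rho)>2\theta$, we have $W=\Gamma(\rho)-\theta$ and $g\le\Gamma(\rho)+C$. By (18) and the monotonicity of $\alpha$,
$$\|\nabla g\|\ge\sigma\Lambda\big(1+\alpha(\Gamma(\rho)+C)\big)-C\ge\alpha(g),\qquad\nabla^2g\succeq LI\succeq\kappa(g)I .$$

Also, $g$ is proper, is positive away from $0$, and has $\nabla^2g(0)=LI$. Hence $g\in\mathcal F_n(\alpha,\kappa)$.

**Step 4: the ridge.** Apply Lemma 3 to $g$, with $J=(0,r_0)$, $\ell=L$, $J_0=\{x>0:a\le F(x)\le h\}$ and the constant $\varepsilon$. Call the result $f$. Let $z_h=(x_h,0)$, where $x_h>0$ and $F(x_h)=h$. Until it reaches level $a$, the trajectory from $z_h$ stays on the axis, and its level $s_p(\tau)$ solves $\dot s=-p(s)$.

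As $\varepsilon\to0$, the functions $s\mapsto\int_s^h dr/p$ converge uniformly on $[a,h]$ to the strictly decreasing function $s\mapsto\int_s^h dr/q$. Since $\int_a^h dr/q>t$, it follows that $s_p(t)>a$ for small $\varepsilon$, and that $s_p\to s_q$ uniformly on $[0,t]$.

The variational equation along this trajectory is diagonal. Its transverse component gives
$$\|D\varphi_t(z_h)\|\ge\exp\Big(-\int_0^t\kappa(s_p(\tau))\,d\tau-\varepsilon t\Big).$$
Letting $\varepsilon\to0$ proves (10), using only smooth costs.

*The remaining assertions.* The function $A(s)-2\int_0^s\kappa$ is the running maximum of $\alpha(s)^2-2\int_0^s\kappa$, so it is continuous and nondecreasing. Also $A\ge\alpha^2$, and $A(s)=O(s)$ by (3). Thus $A\in\mathcal Q_h$. By (15), $s_q\le s_A$ for every $q\in\mathcal Q_h$. If $\kappa$ is nonincreasing, the right side of (10) is therefore largest at $q=A$.

By (1), $c_\lambda$ is the supremum of $e^{\lambda t}\|D\varphi_t(z)\|$ over $f$, $t$ and $z$. By continuity, we may omit $z=0$. Substituting $s=s_q(\tau)$ in (10) then gives (11).

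By (15), the right side of (11) is at most $\Psi_\lambda(\infty)$. If $\{\kappa<\lambda\}$ is a nonempty interval, take $q=A$ and let $[a,h]$ exhaust its interior to obtain equality. If it is empty, both quantities are $0$. This proves (12). ∎

### E. Proof of Theorem 3

*(a)⇒(b).* Apply Proposition 1 with the profile $(\alpha,\kappa_f)$. Since $\lambda<\nu=\kappa_f(0)$, the integrand of $\Psi_\lambda$ vanishes near $0$. Since $\kappa_f\ge\kappa$ and $A\ge\alpha^2$, it is at most $(\lambda+\kappa_-)/\alpha^2$. So $\Psi_\lambda(\infty)<\infty$, and $M_\lambda$ is bounded above and below.

*(b)⇒(c).* This follows from (4).

*The counterexample.* Suppose (6) fails. There is a smooth nondecreasing function $u$ on $[0,\infty)$ with $\alpha^2<u\le\alpha^2+2$. To build it, consider each integer $j\ge1$ for which the interval $\{j-1<\alpha^2<j\}$ is nonempty. Choose a smooth nondecreasing step that rises from $0$ to $1$ inside that interval. Let $u$ be $1$ plus the sum of these steps.

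Choose $L>\max(0,\sup\kappa)$ with $2Ls>\alpha(s)^2$ on $(0,1]$. Let $\eta$ be a nonincreasing cutoff equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Put $p=2Ls+(1-\eta)u$. Then $p=2Ls$ near $0$, and
$$p'\ge2L,\qquad p>\alpha^2\ \text{ on }(0,\infty),\qquad p\le C(s+\alpha^2)\ \text{ on }[1,\infty). \tag{19}$$
By (16) and (19), $\int_1^\infty p^{-1/2}=\infty$. So the inverse $F$ of $s\mapsto\int_0^sp^{-1/2}$ is defined on all of $[0,\infty)$.

The function $g(z)=F(\|z\|)$ equals $L\|z\|^2/2$ near $0$, and it is smooth and proper. It satisfies $\|\nabla g\|^2=p(g)$. Its Hessian eigenvalues $F''(r)$ and $F'(r)/r$ are at least $L$. Hence $g\in\mathcal F_n(\alpha,\kappa)$.

Apply Lemma 3 with $J=(0,\infty)$, $\ell(x)=F'(x)/x$, $J_0=\{x>0:F(x)\ge1\}$ and $\varepsilon=1/F$. This gives one smooth $f\in\mathcal F_n(\alpha,\kappa)$, with $\nu=L$.

For $h>1$, let $z_h$ be the point of the positive axis at level $h$. Its trajectory follows the axis and reaches level $1$ at time $t_h=\int_1^h ds/p$. The transverse variational equation gives
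$$\log\big(e^{\lambda t_h}\|D\varphi_{t_h}(z_h)\|\big)\ge\int_1^h\frac{\lambda-\kappa(s)-1/s}{p(s)}\,ds. \tag{20}$$
Let $\lambda>\max(0,\limsup\kappa)$. For large $s$, the numerator is at least $c\,(1+\kappa(s)_-)$ for some $c>0$. Moreover,
$$\int_1^\infty\frac{1+\kappa(s)_-}{s+\alpha(s)^2}\,ds=\infty .$$
Indeed, if this integral were finite, Lemma 2 would give $s+\alpha^2\le2\alpha^2$ for large $s$, and (6) would hold.

By (19), the right side of (20) therefore tends to infinity with $h$. So (1) fails at rate $\lambda$. Such rates exist below $\nu=L$, so (c) fails too. This proves (c)⇒(a) and the assertion about the counterexample. ∎

### F. Proof of Proposition 2

Taylor's formula and $\nabla^2f\succeq-mI$ give
$$f(x)\le\langle\nabla f(x),x\rangle+\tfrac m2\|x\|^2. \tag{21}$$
Along a trajectory, it follows that $\frac{d}{dt}\big(e^{-mt}\|x\|^2/2\big)\le-e^{-mt}f(x)$. Hence $\|x(t)\|\le e^{m/2}\|x_0\|$ on $[0,1]$. Since $f(x(t))$ is nonincreasing, we also get $f(x(1))\le e^m\|x_0\|^2/2$.

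Assume $\|\nabla f\|^2\ge2\mu f$. The trajectory from $x$ has length at most $\int_0^{f(x)}(2\mu s)^{-1/2}ds$, so $\|x\|^2\le2f(x)/\mu$. Since $\dot f\le-2\mu f$, for $t\ge1$ we obtain
$$\|x(t)\|^2\le\mu^{-1}e^me^{-2\mu(t-1)}\|x_0\|^2 .$$
This proves GES.

Conversely, GES gives a time $t_0$ with $\|x(t_0)\|\le\|x_0\|/2$ for all $x_0$. The Hessian bound gives $\|\nabla f(x(t))\|\le e^{mt}\|\nabla f(x_0)\|$. Therefore
$$\tfrac12\|x_0\|\le\|x_0-x(t_0)\|\le t_0e^{mt_0}\|\nabla f(x_0)\| .$$
Inserting this in (21) yields $f\le C\|\nabla f\|^2$. ∎

### G. Generalization of Theorem 1

**Theorem 4.** *Let $X\in C^1(\mathbb R^n,\mathbb R^n)$ have $0$ as a globally asymptotically stable equilibrium, and let $DX(0)$ have spectral abscissa $-\nu<0$. Put $G=-DX-\nu I$. A metric on $\mathbb R^n$ that has rate $\nu$ and is uniformly bounded below exists if and only if*
$$PG(x)+G(x)^\top P\succeq T(x)-o(\|x\|)I\qquad(x\to0)$$
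*for some $P\succ0$ and some linear $T:\mathbb R^n\to\mathbb S^n$. If $DX$ is differentiable at $0$, this holds if and only if the eigenvalues of $DX(0)$ with real part $-\nu$ are semisimple.*

*Proof.* Set $H=-DX(0)$, $G_0=G(0)$ and $R_M=MG+G^\top M-DM[X]$. Identity (13) is unchanged. Expansion (14) holds with $PG+G^\top P$ in place of $PG+GP$, and with
$$(\mathcal SB)(x)=B(x)G_0+G_0^\top B(x)+B(Hx).$$
This operator is the restriction of a Kronecker sum to an invariant subspace. Its eigenvalues are thus among the numbers $\nu_i+\nu_j+\nu_k-2\nu$, where the $\nu_i$ are the eigenvalues of $H$. These numbers have real part at least $\nu$, so $\mathcal S$ is invertible. Necessity follows as in Appendix A. So does the construction of $N$ with $e_N=o(\|x\|)$.

By the converse Lyapunov theorem [18], global asymptotic stability gives a smooth, proper, positive definite function $U_1$ with $\dot U_1<0$ away from $0$. Let $Q\succ0$ solve $QH+H^\top Q=I$, and put $U=U_1+\omega(x^\top Qx)$. Here $\omega$ is smooth and nondecreasing, is the identity near $0$, and is constant beyond a sufficiently small positive value.

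Then $\dot U<0$ away from $0$. Near $0$ we have $U\asymp\|x\|^2$, $\nabla U=O(\|x\|)$ and $-\dot U\ge c\|x\|^2$. In particular, Lemma 1 applies to $U$. The rest of the proof of (iii)⇒(i) in Appendix A now goes through with
$$E(s)=\max_{U(x)=s}\frac{e_N(x)}{-\dot U(x)},\qquad V(x)=\int_0^{U(x)}E(s)\,ds .$$

If $DX$ is differentiable at $0$, the criterion reduces to $PG_0+G_0^\top P\succeq0$ for some $P\succ0$. By Lyapunov's criterion for marginal stability, such a $P$ exists exactly when the eigenvalues of $G_0$ on the imaginary axis are semisimple. ∎
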